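\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calE}{\mathcal E}
\newcommand{\calR}{\mathcal R}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Sharp Uniform-in-Time Weak Order of the Discretized Stochastic Modified Equation for Deconvolution with Skewed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cerrai, Li, Nair and Yoon showed that stochastic gradient descent (SGD) in a Hilbert space and its discretized stochastic modified equation agree to weak order two in the step size $\eta$ on bounded time intervals. Ill-posed inverse problems, which motivate their work, require unbounded time horizons. We determine how far the estimate extends for linear problems with a fresh noisy measurement at each step, using the same test functionals, those with three bounded derivatives.

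Let the Hessian have eigenvalues of order $j^{-\alpha}$ with $\alpha>1$. For small $\eta$, the worst weak error over all times has exact order $\eta^2$ if $\alpha>3$, $\eta^2\log(1/\eta)$ if $\alpha=3$, and $\eta^{\alpha-1}$ if $2<\alpha<3$. It is infinite if $\alpha\le2$. For $\alpha<2$ the approximation fails after a number of iterations of exact order $\eta^{-3/(2-\alpha)}$. The upper bounds assume uniformly bounded singular functions and noise with eight moments. The lower bounds assume in addition a nonzero third moment of the noise and a condition on the singular functions that holds for periodic deconvolution. For one of the two signs of the noise, they apply to every model built from the objective and the gradient covariance alone.
\end{abstract}

\section{Introduction}

An iterative solver for an ill-posed inverse problem resolves the unknown function one scale at a time. Fine scales correspond to small eigenvalues of the Hessian and are reached late, so the running time must tend to infinity as more accuracy is requested~\cite{EHN}. This applies in particular to stochastic gradient descent (SGD)~\cite{DB,JL}. A model of SGD for such problems should therefore be accurate over long times.

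A widely used model is the stochastic modified equation (SME) of Li, Tai and E~\cite{LTE}, in which the sampling noise is replaced by Gaussian noise of the same covariance. With inverse problems in view, Cerrai, Li, Nair and Yoon~\cite{CLNY} constructed the SME in a Hilbert space $H$. To describe their estimate, we write
\begin{itemize}
    \item $\phi_n$ for the $n$-th SGD iterate with step size $\eta$,
    \item $\tilde\varphi_n$ for the $n$-th Euler--Maruyama iterate of the SME, and
    \item $\calE_n(\eta)$ for the supremum of $|\E g(\phi_n)-\E g(\tilde\varphi_n)|$ over all $g:H\to\mathbb R$ whose first three derivatives are bounded by one.
\end{itemize}
For smooth coefficients and gradient noise with uniformly bounded third moments, \cite[Theorem 4.5]{CLNY} gives $\calE_n(\eta)\le Ce^{CT}\eta^2$ when $n\eta\le T$. This is informative up to times of order $\log(1/\eta)$.

In finite dimensions, strong convexity removes the dependence on $T$; see Feng et al.~\cite{FGLLL} and Li and Wang~\cite{LW}. Gaussian approximations at large times are known for least squares~\cite{SDKS} and for other contractive recursions~\cite{WWN,Seo}, with constants that depend on the contraction rate. The Hessian of an ill-posed problem is compact, and there is no such rate. Without a spectral gap one has polynomial convergence rates for SGD and for its diffusion model separately~\cite{DB,BBG,SP}, and a comparison of quadratic statistics in a high-dimensional limit~\cite{CP}. To our knowledge, the size of $\calE_n(\eta)$ at large times has not been determined for an ill-posed problem.

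The goal of this paper is to determine it for sensing problems of the type in \cite[Section 5.2]{CLNY}, with independent noise added to each measurement. Suppose that the Hessian has eigenvalues $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, that the singular functions are uniformly bounded, and that the noise has eight moments. For the lower bounds, suppose also that the noise has a nonzero third moment and that the singular functions satisfy a triple-product condition, as they do in periodic deconvolution. These are assumptions (A1)--(A3) below. For small $\eta$ we prove
\begin{equation}\label{eq:main}
    \sup_{n\ge0}\calE_n(\eta)\asymp
    \begin{cases}
        \eta^2,&\alpha>3,\\
        \eta^2\log(1/\eta),&\alpha=3,\\
        \eta^{\alpha-1},&2<\alpha<3,
    \end{cases}
    \qquad\qquad
    \sup_{n\ge0}\calE_n(\eta)=\infty\quad\text{if }\alpha\le2.
\end{equation}
Thus the more ill-posed problems are the ones on which the SME is more accurate. For $\alpha>3$ the second-order estimate holds for all time, although the variance of the iterates is unbounded. For $\alpha\le3$ it fails on every horizon that tends to infinity as $\eta\to0$, including the usual early stopping times.

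The thresholds have a simple interpretation. By time $K^\alpha$ the iteration has resolved about $K$ localized components of frequency index $K$. Each has variance of order $\eta$ and, under SGD, a third cumulant of order $\eta^2K^{(1-\alpha)/2}$. The sum of their cubes has a bounded third derivative, and it detects a total discrepancy of $\eta^2K^{(3-\alpha)/2}$. This gives the threshold $\alpha=3$. Its gradient has typical size $\eta\sqrt K$, so it must be scaled down once $K>\eta^{-2}$. What remains is $\eta K^{1-\alpha/2}$, which gives the threshold $\alpha=2$.

Two ingredients show that no other functional does better. The first is a one-step estimate that treats each frequency band separately, using either the smoothness of $g$ or the smoothing by later Gaussian increments. The second is a bound on how fast the state-dependent noise covariance forgets its past. Several of the underlying ideas are classical. We use Lindeberg's replacement method with Gaussian smoothing; see \cite{Bol} for martingales and \cite{PR} for upper and lower bounds in the infinite-dimensional central limit theorem. Hilbert--Schmidt estimates through Hermite expansions appear in the Wasserstein central limit theorem of Bonis~\cite{Bon}, and our bound on a single band has the scaling found by Zhai~\cite{Zhai} for independent vectors. Dyadic blocking of conditional expectations is familiar from~\cite{PU}. A sine test function was used to detect skewness in scalar stochastic approximation in~\cite{LiWu,Seo}.

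Our main contributions, under the assumptions above, are the following. For $\alpha\ne2$ we determine $\calE_n(\eta)$ up to constant factors at every time beyond a fixed $T_0$, until it reaches order one. For $\alpha<2$ this happens at $n\asymp\eta^{-3/(2-\alpha)}$. At $\alpha=2$ our bounds match up to time $\eta^{-4}$ and differ afterwards by a power of a logarithm, a gap that we do not close. Finally, we show that no model depending only on the objective and the gradient covariance can have a better rate for both signs of the noise.

Section~\ref{sec:prelim} collects the probabilistic and analytic tools. Section~\ref{sec:model} introduces the two dynamics and studies their noise. Section~\ref{sec:weak} proves the upper and lower bounds, and Section~\ref{sec:examples} applies them to concrete inverse problems.

\section{Preliminaries}\label{sec:prelim}

We need three standard inequalities and some derivative bounds for Gaussian convolutions. Throughout, $H$ is a real separable Hilbert space with orthonormal basis $(e_j)_{j\ge1}$, and $P_{>K}$ is the orthogonal projection onto the closed span of $\{e_j:j>K\}$.

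\subsection{Moment Inequalities}

For a random variable $X$ in a Hilbert space we write $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. Given a filtration $(\mathfrak F_k)$, we write $\E_k=\E[\,\cdot\mid\mathfrak F_k]$.

\begin{theorem}[Burkholder--Rosenthal inequality, {\cite[Theorem 2.12]{HH}}]\label{thm:BR}
Let $p\ge2$ and let $d_i$ be real $\mathfrak F_{i+1}$-measurable variables with $\E_id_i=0$. Then
\[
    \E\Big|\sum_{i<k}d_i\Big|^p\le C_p\,\E\Big(\sum_{i<k}\E_id_i^2\Big)^{p/2}+C_p\sum_{i<k}\E|d_i|^p.
\]
\end{theorem}

A centered Gaussian vector $G$ in a Hilbert space satisfies
\begin{equation}\label{eq:gaussmom}
    \|G\|_{L^p}\le C_p\|G\|_{L^2},\qquad p\ge2.
\end{equation}
This follows from Minkowski's inequality, applied to $\|G\|^2$ in an eigenbasis of the covariance. Finally, if $(\chi_j)$ is orthonormal in $L^2(\Omega)$ and $\Xi$ takes values in a separable Hilbert space, then Bessel's inequality in each coordinate gives
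\begin{equation}\label{eq:bessel}
    \sum_j\|\E[\Xi\chi_j]\|^2\le\E\|\Xi\|^2.
\end{equation}

\subsection{Differentiation after Gaussian Smoothing}

We use the test class of \cite{CLNY}.

\begin{definition}
The class $\calG$ consists of the three times Fr\'echet differentiable $g:H\to\mathbb R$ with
$\|g\|_\calG:=\max_{i=1,2,3}\|D^ig\|_\infty<\infty$. Derivatives are measured in the operator norm of multilinear forms.
\end{definition}

By dominated convergence, convolution with a Gaussian measure does not increase $\|\cdot\|_\calG$. It also yields the following bounds. We write $\partial_vu=Du(\cdot)v$ and $\partial_j=\partial_{e_j}$.

\begin{lemma}\label{lem:smooth}
Let $G=\sum_j\sqrt{c_j}Z_je_j$, where the $c_j>0$ are summable and the $Z_j$ are independent standard normal variables. Let $\|g\|_\calG\le1$ and $u=\E g(\cdot+G)$.
\begin{enumerate}[label=(\roman*)]
    \item If $v$ is a finite combination of the $e_j$, then $\|D^3\partial_vu\|_\infty\le|v|_*:=\big(\sum_j\langle v,e_j\rangle^2/c_j\big)^{1/2}$.
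    \item For $y,y'\in H$, we have $\sum_jc_j\|(\nabla^2u(y)-\nabla^2u(y'))e_j\|^2\le\|y-y'\|^2$.
    \item For $y\in H$, we have $\sum_{l,j}c_lc_j\|\nabla\partial_l\partial_ju(y)\|^2\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gaussian integration by parts gives
\begin{gather*}
    \partial_vu(y)=\E\Big[g(y+G)\sum_j\frac{\langle v,e_j\rangle}{\sqrt{c_j}}Z_j\Big],\qquad
    \sqrt{c_j}\,\nabla^2u(y)e_j=\E[\nabla g(y+G)Z_j],\\
    \sqrt{c_lc_j}\,\nabla\partial_l\partial_ju(y)=\E[\nabla g(y+G)(Z_lZ_j-\delta_{lj})].
\end{gather*}
Differentiating the first identity three times proves (i). For (ii), apply \eqref{eq:bessel} to $\nabla g(y+G)-\nabla g(y'+G)$. For (iii), apply it to $\nabla g(y+G)$ and the orthonormal family formed by $Z_lZ_j$, $l<j$, and $(Z_j^2-1)/\sqrt2$.
\end{proof}

\section{Stochastic Gradient Descent and Its Modified Equation for Linear Inverse Problems}\label{sec:model}

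In Section~\ref{sec:setup} we put the two dynamics in a common form. Section~\ref{sec:moments} bounds their residuals uniformly in time, and Section~\ref{sec:memory} controls the fluctuations of their noise covariance.

\subsection{Noisy Measurements and Noise Structure}\label{sec:setup}

Let $(\mathsf X,\mu)$ be a probability space of measurement locations, and let $(f_j)$ be orthonormal in $L^2(\mu)$. We give the forward operator $\phi\mapsto(x\mapsto\langle a_x,\phi\rangle)$ by its singular value decomposition:
\[
    a_x=\sum_j\sqrt{\lambda_j}f_j(x)e_j,\qquad A=\int a_x\otimes a_x\,d\mu(x),\qquad Ae_j=\lambda_je_j.
\]
A measurement of the target $\bar\phi\in H$ is $\langle a_x,\bar\phi\rangle+\xi$, where $x\sim\mu$. With $\gamma=(x,\xi)$, the objective is
\[
    \calF=\E\calF_\gamma,\qquad \calF_\gamma(\phi)=\tfrac12\big(\langle a_x,\phi-\bar\phi\rangle-\xi\big)^2.
\]
The initial state $\phi_0$ is deterministic. We assume the following.
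\begin{enumerate}[label=(A\arabic*)]
    \item There are $\alpha>1$ and $M\ge1$ such that $|f_j(x)|\le M$ and $0<\lambda_j\le Mj^{-\alpha}$ for all $j$ and $x$, and $\|\phi_0-\bar\phi\|\le M$.
    \item The noise $\xi$ is independent of $x$, with $\E\xi=0$, $\E\xi^2=1$ and $\E\xi^8<\infty$.
\end{enumerate}
Any fixed positive variance reduces to (A2) by rescaling $\phi$, which changes $\|g\|_\calG$ by bounded factors. Constants $c,C,\eta_0>0$ depend only on the constants in the assumptions in force and on the law of $\xi$. We always take $0<\eta\le\eta_0\le1/(2M)$, and decrease $\eta_0$ finitely many times. By translation we set $\bar\phi=0$ in the proofs.

For i.i.d.\ copies $\gamma_k=(x_k,\xi_k)$ of $\gamma$, SGD is $\phi_{k+1}=\phi_k-\eta\nabla\calF_{\gamma_k}(\phi_k)$. Let $Q(\phi)$ be the covariance operator of $\nabla\calF_\gamma(\phi)$. The SME of \cite{CLNY} is
\[
    d\varphi_t=-\nabla\calF(\varphi_t)\,dt+\sqrt\eta\,\sigma(\varphi_t)\,dW_t,\qquad\sigma\sigma^*=Q,
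\]
and $\tilde\varphi_k$ is its Euler--Maruyama discretization with step $\eta$ and $\tilde\varphi_0=\phi_0$. Our object is
\[
    \calE_n(\eta)=\sup_{\|g\|_\calG\le1}|\E g(\phi_n)-\E g(\tilde\varphi_n)|.
\]

From now on $X_k$ denotes either $\phi_k$ or $\tilde\varphi_k$, and $\mathfrak F_k$ is generated by the randomness in the first $k$ steps. Put $S=I-\eta A$ and $r_k(x)=\langle a_x,X_k\rangle$. In both cases
\begin{equation}\label{eq:chain}
    X_{k+1}=SX_k+\eta V_k,\qquad \E_kV_k=0,\qquad \E_k[V_k\otimes V_k]=Q(X_k).
\end{equation}
For the discretized SME, $V_k$ is conditionally Gaussian. For SGD,
\begin{equation}\label{eq:sgdnoise}
    V_k=\varepsilon_ka_{x_k}-\E_k[\varepsilon_ka_{x_k}],\qquad\varepsilon_k=\xi_k-r_k(x_k).
\end{equation}
Let $\mu_{\rm diag}$ be the law of $(x,x)$ and set $\nu_\pm=\mu_{\rm diag}\pm\mu\otimes\mu$. Then $|\nu_-|\le\nu_+$, both marginals of $\nu_+$ equal $2\mu$, and
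\begin{equation}\label{eq:Q}
    Q(X_k)=A+\int r_k(x)r_k(y)\,a_x\otimes a_y\,d\nu_-(x,y)\ \ge\ A.
\end{equation}
The inequality holds because the integral is the covariance of $r_k(x)a_x$ under $\mu$. Since $Q(\phi)$ is affine in $\phi\otimes\phi$, induction in \eqref{eq:chain} shows that the two dynamics have the same first and second moments. In particular, $\bar Q_k:=\E Q(X_k)$ is the same for both.

For a bounded linear map $B$ from $H$ to a Hilbert space and $2\le p\le8$, both dynamics satisfy
\begin{equation}\label{eq:condmom}
    \E_k\|BV_k\|^p\le C\int(1+|r_k(x)|)^p\,\|Ba_x\|^p\,d\mu(x).
\end{equation}
For SGD this follows from \eqref{eq:sgdnoise}. For the discretized SME it follows from the case $p=2$, \eqref{eq:gaussmom} and Jensen's inequality.

\subsection{Moment Bounds Uniform in Time}\label{sec:moments}

Two decay rates appear repeatedly:
\[
    \kappa(t)=(1+t)^{-1+1/\alpha},\qquad\omega(t)=(1+t)^{-2+1/\alpha}.
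\]
We have $\lambda_je^{-t\lambda_j}\le C\min\{j^{-\alpha},(1+t)^{-1}\}$, and therefore $\sum_j\lambda_je^{-t\lambda_j}\le C\kappa(t)$. With (A1), this gives for $t=m\eta$ and all $x,y$,
\begin{equation}\label{eq:kernel}
\begin{gathered}
    \|S^ma_x\|^2+|\langle S^ma_x,a_y\rangle|\le C\kappa(t),\qquad
    \int\langle S^ma_x,a_y\rangle^2\,d\mu(y)\le C\omega(t),\\
    \|P_{>K}a_x\|^2\le CK^{1-\alpha}.
\end{gathered}
\end{equation}
Since $\E X_k=S^kX_0$, the mean residual satisfies
\begin{equation}\label{eq:mean}
    |\E r_k(x)|\le C\sqrt{\kappa(k\eta)},\qquad\|\E r_k\|_{L^2(\mu)}=\|A^{1/2}S^kX_0\|\le C(1+k\eta)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:res}
Assume \textnormal{(A1)--(A2)}. For all $k,l\ge0$ and all $x$,
\begin{equation}\label{eq:res}
    \|\langle S^la_x,X_k-\E X_k\rangle\|_{L^8}\le C\sqrt{\eta\,\kappa(l\eta)}.
\end{equation}
Consequently, for every $B$ as above,
\begin{equation}\label{eq:mom}
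    \sup_x\|r_k(x)\|_{L^8}\le C\big(\sqrt\eta+\sqrt{\kappa(k\eta)}\big),\qquad\|BV_k\|_{L^8}\le C\sup_x\|Ba_x\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $R_k=1+\max_{i\le k}\sup_x\|r_i(x)\|_{L^8}$. The variable in \eqref{eq:res} equals $\sum_{i<k}d_i$, where $d_i=\eta\langle S^ma_x,V_i\rangle$ and $m=l+k-1-i$. By \eqref{eq:condmom}, \eqref{eq:kernel} and Minkowski's inequality,
\[
    \|\E_id_i^2\|_{L^4}\le CR_{k-1}^2\eta^2\omega(m\eta),\qquad\E|d_i|^8\le CR_{k-1}^8\eta^8\kappa(l\eta)^6\omega(m\eta).
\]
As $\eta\sum_{m\ge l}\omega(m\eta)\le C\kappa(l\eta)$, Theorem~\ref{thm:BR} bounds the left side of \eqref{eq:res} by $CR_{k-1}\sqrt{\eta\kappa(l\eta)}$. Taking $l=0$ and using \eqref{eq:mean}, we get $R_k\le C+C\sqrt\eta R_{k-1}$. Hence $\sup_kR_k\le C$ for small $\eta$. This proves \eqref{eq:res}, and \eqref{eq:mom} follows from \eqref{eq:mean} and \eqref{eq:condmom}.
\end{proof}

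\subsection{Memory of the Noise Covariance}\label{sec:memory}

For $j\le k$, define
\[
    \zeta_{j,k}(x,y)=\E_j[r_k(x)r_k(y)]-\E[r_k(x)r_k(y)],
\]
so that $Q(X_k)-\bar Q_k=\int\zeta_{k,k}(x,y)\,a_x\otimes a_y\,d\nu_-$. For a random function $\Psi$ on $\mathsf X^2$, put $\tn{\Psi}^2=\E\int\Psi^2\,d\nu_+$. The next lemma takes the place of a spectral gap. Its proof is in Appendix~\ref{app:memory}.

\begin{lemma}\label{lem:memory}
Assume \textnormal{(A1)--(A2)} and set $\beta(s)=\eta\kappa(s)+\sqrt{\eta\,\omega(s)}$. Then $\tn{\zeta_{j,k}}\le C\beta((k-j)\eta)$ for all $j\le k$.
\end{lemma}

It follows that $\zeta_{k,k}$ is almost uncorrelated with any slowly varying process. Below, sums over $s$ always run over the dyadic times $\eta,2\eta,4\eta,\dots$.

\begin{corollary}\label{cor:cov}
For $0\le j\le k$, let $\Psi_j$ be an $\mathfrak F_j$-measurable random function on $\mathsf X^2$ with $\tn{\Psi_j}<\infty$. Then
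\[
    \Big|\E\int\Psi_k\,\zeta_{k,k}\,d\nu_-\Big|\le C\sum_{s<2k\eta}\beta(s)\,\tn{\Psi_k-\Psi_{(k-s/\eta)_+}}.
\]
\end{corollary}

\begin{proof}
Put $j_0=k$ and $j_{i+1}=(k-2^i)_+$. Since $\zeta_{0,k}=0$, the function $\zeta_{k,k}$ is the sum of $\zeta_{j_i,k}-\zeta_{j_{i+1},k}$ over all $i\ge0$ with $2^i<2k$. The $i$-th difference has conditional mean zero given $\mathfrak F_{j_{i+1}}$. In its pairing with $\Psi_k$ we may therefore subtract $\Psi_{j_{i+1}}$. Its norm is at most $\tn{\zeta_{j_i,k}}\le C\beta(2^i\eta)$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We will also use that $\sum_s\sqrt{s\,\omega(s)}\le C$, which holds because $s\,\omega(s)\le\min\{s,\kappa(s)\}$.

\section{Weak Error Analysis}\label{sec:weak}

For $T\ge2$, put
\[
    T_*=\eta^{-2\alpha},\qquad\hat T=\min\{T,T_*\},\qquad\ell=1+\log(T/\hat T),
\]
and define the rate
\begin{equation}\label{eq:rho}
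    \rho(\eta,T)=
    \begin{cases}
        \eta^2,&\alpha>3,\\
        \eta^2\log\hat T,&\alpha=3,\\
        \eta^2\,\hat T^{\frac{3-\alpha}{2\alpha}},&2\le\alpha<3,\\
        \eta^2\,\hat T^{\frac{3-\alpha}{2\alpha}}\,(T/\hat T)^{\frac{2-\alpha}{2\alpha-1}},&1<\alpha<2.
    \end{cases}
\end{equation}
For $\alpha\ge2$ we have $\rho\le1$. For $\alpha\le2$ and $T\ge T_*$, the formula reduces to
\begin{equation}\label{eq:rholate}
    \rho(\eta,T)=\eta\,L(T)^{1-\alpha/2},\qquad\text{where }L(t):=(\eta t)^{2/(2\alpha-1)}.
\end{equation}
Note that $L(t)\ge t^{1/\alpha}$ for $t\ge T_*$, with $L(T_*)=T_*^{1/\alpha}=\eta^{-2}$.

\begin{theorem}[informal statement]
For periodic deconvolution with $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$, $\alpha\ne2$, and skewed noise with eight moments,
\[
    \min\{1,\calE_n(\eta)\}\asymp\min\{1,\rho(\eta,n\eta)\}
\]
whenever $\eta$ is small and $n\eta$ exceeds a fixed constant.
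\end{theorem}

The precise statements, which include $\alpha=2$, are Theorems~\ref{thm:upper} and~\ref{thm:lower}.

For the upper bound we compare both dynamics with one Gaussian vector. Fix $n$. To each $0\le k<n$ we attach the remaining number of steps and the remaining time,
\[
    m=n-1-k,\qquad t=m\eta.
\]
The process $Y_k=S^{n-k}X_k$ is a martingale with $Y_0=\E X_n$, $Y_n=X_n$ and increments $w_k=\eta S^mV_k$. Let $\bar V_k$ be centered Gaussian vectors with covariances $\bar Q_k$, independent of each other and of the dynamics. Set $\bar w_k=\eta S^m\bar V_k$. The law of $G_n=Y_0+\sum_{k<n}\bar w_k$ is the same for both dynamics.

Let $\|g\|_\calG\le1$ and $u_k(y)=\E g(y+\sum_{k<i<n}\bar w_i)$. Telescoping and expanding to second order give
\begin{equation}\label{eq:tele}
\begin{aligned}
    \E g(X_n)-\E g(G_n)&=\sum_{k<n}\E\big[u_k(Y_k+w_k)-u_k(Y_k+\bar w_k)\big]\\
    &=\sum_{k<n}\big(\E\calR_k(w_k)-\E\calR_k(\bar w_k)+\mathcal Q_k\big),
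\end{aligned}
\end{equation}
where
\begin{align*}
    \calR_k(w)&=u_k(Y_k+w)-u_k(Y_k)-Du_k(Y_k)w-\tfrac12D^2u_k(Y_k)(w,w),\\
    \mathcal Q_k&=\frac{\eta^2}2\,\E\int D^2u_k(Y_k)(S^ma_x,S^ma_y)\,\zeta_{k,k}(x,y)\,d\nu_-.
\end{align*}
Two terms must be estimated:
\begin{itemize}
    \item the one-step error $\calR_k$, which contains the third and higher moments of the noise;
    \item the term $\mathcal Q_k$, which comes from the dependence of the covariance on the state.
\end{itemize}
We treat them in Section~\ref{sec:onestep} and sum them in Section~\ref{sec:upper}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conseq} draws the consequences.

\subsection{One-step error and covariance fluctuation}\label{sec:onestep}

Assume (A1)--(A2). By \eqref{eq:Q}, the covariance of $\sum_{k<i<n}\bar w_i$ dominates $m\eta^2AS^{2m}$. The excess covariance can be absorbed into $g$ by a Gaussian convolution. For $m\ge1$, Lemma~\ref{lem:smooth} therefore applies to $u_k$ with
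\begin{equation}\label{eq:cj}
    c_j=m\eta^2\lambda_j(1-\eta\lambda_j)^{2m}.
\end{equation}

\begin{lemma}[One-step Error by Frequency Bands]\label{lem:onestep}
Let $K_i=2^i\lceil(1+t)^{1/\alpha}\rceil$ and let $w$ be $w_k$ or $\bar w_k$. Then $|\E\calR_k(w)|\le C\eta^3\kappa(t)^{3/2}$. If $m\ge1$, then for every integer $N\ge1$,
\begin{equation}\label{eq:onestep}
    |\E\calR_k(w)|\le C\big(1+\eta^{3/2}K_0^{1-\alpha/2}\big)\frac{\eta^2}t\sum_{i=0}^{N-1}K_i^{1-\alpha/2}+C\eta^3K_N^{3(1-\alpha)/2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: splitting into bands.} Put $w^{(0)}=w$ and $w^{(i+1)}=P_{>K_i}w$. By \eqref{eq:gaussmom}, the second bound in \eqref{eq:mom} also holds for $\bar V_k$. Together with \eqref{eq:kernel}, it gives
\begin{equation}\label{eq:wi}
    \|w^{(i)}\|_{L^8}\le C\eta K_i^{(1-\alpha)/2},\qquad i\ge0.
\end{equation}
Taylor's formula yields $\E|\calR_k(w^{(N)})|\le C\eta^3K_N^{3(1-\alpha)/2}$. The case $N=0$ is the first claim.

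Now let $m\ge1$, fix $i$, and put $v=w^{(i)}-w^{(i+1)}$. This vector has at most $K_i$ nonzero coordinates. Let $P$ be the projection onto this band. We have $\|A^{-1/2}Pa_x\|\le M\sqrt{K_i}$, so \eqref{eq:cj} and \eqref{eq:mom} give
\begin{equation}\label{eq:vstar}
    \big\||v|_*\big\|_{L^8}\le C\sqrt{K_i/m}.
\end{equation}
Write $z=w^{(i+1)}+\vartheta v$ for $0\le\vartheta\le1$, and note that $\|z\|\le\|w^{(i)}\|$. By Lemma~\ref{lem:smooth}(i),
\begin{align*}
    \calR_k(w^{(i)})-\calR_k(w^{(i+1)})
    &=\int_0^1\big[\partial_vu_k(Y_k+z)-\partial_vu_k(Y_k)-D\partial_vu_k(Y_k)z\big]\,d\vartheta\\
    &=\frac12\int_0^1D^3u_k(Y_k)(v,z,z)\,d\vartheta+O\big(|v|_*\|w^{(i)}\|^3\big).
\end{align*}
By \eqref{eq:wi} and \eqref{eq:vstar}, the last term has expected absolute value at most
\[
    C\eta^3m^{-1/2}K_i^{2-3\alpha/2}
    =C\frac{\eta^2}tK_i^{1-\alpha/2}\cdot\eta^{3/2}\sqrt t\,K_i^{1-\alpha}
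    \le C\frac{\eta^2}tK_i^{1-\alpha/2}\cdot\eta^{3/2}K_0^{1-\alpha/2}.
\]

\emph{Step 2: the cubic term.} If $w$ is conditionally Gaussian, the cubic term has mean zero by symmetry. It remains to treat SGD. Put $\hat v_l=\langle v,e_l\rangle/\sqrt{c_l}$ and $\hat z_j=\langle z,e_j\rangle/\sqrt{c_j}$. By \eqref{eq:sgdnoise}, there are deterministic $\vartheta_j\in[0,1]$ with
\[
    \hat z_j=\vartheta_jm^{-1/2}\big(\varepsilon_kf_j(x_k)-\E_k[\varepsilon_kf_j(x_k)]\big).
\]
The vector $\Xi=(\hat v_lz)_l$ lies in a finite direct sum of copies of $H$, and $\|\Xi\|=|v|_*\|z\|$. Expand one copy of $z$ in the basis, which is justified by dominated convergence. Lemma~\ref{lem:smooth}(iii) gives
\[
    |\E_kD^3u_k(Y_k)(v,z,z)|^2
    =\Big|\sum_{l,j}\big\langle\sqrt{c_lc_j}\,\nabla\partial_l\partial_ju_k(Y_k),\E_k[\hat v_l\hat z_jz]\big\rangle\Big|^2
    \le2\sum_j\|\E_k[\Xi\hat z_j]\|^2.
\]
The variables $f_j(x_k)$ are orthonormal under $\E_k$. Hence, by \eqref{eq:bessel},
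\[
    \sum_j\|\E_k[\Xi\hat z_j]\|^2
    \le\frac1m\sum_j\big\|\E_k[(\Xi-\E_k\Xi)\varepsilon_kf_j(x_k)]\big\|^2
    \le\frac1m\E_k\big[\|\Xi-\E_k\Xi\|^2\varepsilon_k^2\big].
\]
Using \eqref{eq:mom}, \eqref{eq:wi} and \eqref{eq:vstar}, we conclude that
\[
    |\E D^3u_k(Y_k)(v,z,z)|\le\frac C{\sqrt m}\|\Xi\|_{L^4}\|\varepsilon_k\|_{L^4}\le C\frac\eta mK_i^{1-\alpha/2}=C\frac{\eta^2}tK_i^{1-\alpha/2}.
\]
Summing over $i<N$ proves \eqref{eq:onestep}.
\end{proof}

\begin{lemma}[Covariance Fluctuation]\label{lem:fluct}
Let $T\ge\max\{2,n\eta\}$ and $\Lambda=\int_0^T(1+s)^{1/\alpha-3/2}\,ds$. Then
\[
    |\mathcal Q_k|\le C\min\big\{\eta^3\kappa(t)^{3/2},\ \eta^2(1+t)^{1/\alpha-3/2}\big\}+C\eta^3\Lambda\,(1+t)^{1/\alpha-3/2}.
\]
\end{lemma}

\begin{proof}
We apply Corollary~\ref{cor:cov} to $\Psi_j(x,y)=D^2u_k(Y_j)(S^ma_x,S^ma_y)$. Put $\Delta=\nabla^2u_k(Y_k)-\nabla^2u_k(Y_j)$. By \eqref{eq:kernel},
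\[
    \int(\Psi_k-\Psi_j)^2\,d\nu_+\le C\kappa(t)\int\|\Delta S^ma_x\|^2\,d\mu(x)=C\kappa(t)\sum_i\lambda_i(1-\eta\lambda_i)^{2m}\|\Delta e_i\|^2.
\]
The last sum is at most $C\kappa(t)\|Y_k-Y_j\|^2$, because $\|D^3u_k\|_\infty\le1$. For $m\ge1$ it is also at most $(\eta t)^{-1}\|Y_k-Y_j\|^2$, by Lemma~\ref{lem:smooth}(ii) and \eqref{eq:cj}. Using the first bound when $t\le1$, we see that it is always at most $C\Theta^2\|Y_k-Y_j\|^2$, where
\[
    \Theta=\min\big\{\sqrt{\kappa(t)},\ (\eta(1+t))^{-1/2}\big\}.
\]
If $(k-j)\eta\le s$, then \eqref{eq:mom} and \eqref{eq:kernel} give $\E\|Y_k-Y_j\|^2=\sum_{j\le i<k}\E\|w_i\|^2\le C\eta s\,\kappa(t)$. Thus $\tn{\Psi_k-\Psi_j}\le C\kappa(t)\Theta\sqrt{\eta s}$, and
\[
    |\mathcal Q_k|\le C\eta^{5/2}\kappa(t)\,\Theta\sum_{s<2T}\sqrt s\,\beta(s)\le C\eta^{5/2}\kappa(t)\,\Theta\,(\sqrt\eta+\eta\Lambda).
\]
The claim follows by using both bounds on $\Theta$ for the term $\sqrt\eta$, and the second for the term $\eta\Lambda$.
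\end{proof}

\subsection{Global Upper Bound}\label{sec:upper}

\begin{theorem}[Upper Bound]\label{thm:upper}
Assume \textnormal{(A1)--(A2)}. Let $\eta\le\eta_0$ and $T\ge2$. If $\alpha<2$, suppose that $\rho(\eta,T)\le1$. Then
\[
    \max_{n\le T/\eta}\calE_n(\eta)\le
    \begin{cases}
        C\rho(\eta,T),&\alpha\ne2,\\
        C\rho(\eta,T)\,\ell^2,&\alpha=2.
    \end{cases}
\]
\end{theorem}

\begin{proof}
It suffices to bound \eqref{eq:tele} for each of the two dynamics. We write $\rho=\rho(\eta,T)$. For $\alpha<2$ and $T\ge T_*$, \eqref{eq:rholate} gives
\begin{equation}\label{eq:side}
    \eta T^{1/\alpha-1/2}\le\rho\le1.
\end{equation}

\emph{The terms containing $\Lambda$.} The last terms in Lemma~\ref{lem:fluct} sum over $k$ to at most $C\eta^2\Lambda^2$. If $\alpha>2$, this is at most $C\eta^2\le C\rho$. If $\alpha=2$, then $\Lambda\le C\hat T^{1/8}\ell$, so it is at most $C\rho\ell^2$. If $\alpha<2$, it is at most $C\eta^2T^{2/\alpha-1}$. For $T\le T_*$ this is at most $C\rho$, since $2/\alpha-1\le(3-\alpha)/(2\alpha)$. For $T\ge T_*$ it is at most $C\rho^2\le C\rho$, by \eqref{eq:side}.

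\emph{Steps with $t\le T_*$.} The remaining contribution of each such step is at most $C\eta^3\kappa(t)^{3/2}$. The total is at most
\[
    C\eta^2\int_0^{\hat T}(1+t)^{-\frac32+\frac3{2\alpha}}\,dt\le C\rho.
\]

\emph{Steps with $t>T_*$.} The factor $1+\eta^{3/2}K_0^{1-\alpha/2}$ in \eqref{eq:onestep} is bounded. This is clear for $\alpha\ge2$, and follows from \eqref{eq:side} for $\alpha<2$. The minimum in Lemma~\ref{lem:fluct} is at most $C\eta^2K_0^{1-\alpha/2}/t$, so it is absorbed by the right side of \eqref{eq:onestep}. It remains to choose $N$.

If $\alpha>2$, let $N\to\infty$. Each step contributes at most $C\eta^2t^{1/\alpha-3/2}$, and the total is at most
\[
    C\eta\,T_*^{1/\alpha-1/2}=C\eta^{\alpha-1}\le C\rho.
\]

If $\alpha\le2$, take the least $N\ge1$ with $K_N\ge L(t)$. Since $L(t)\ge t^{1/\alpha}$, we have $K_N\le CL(t)$. The definition of $L$ gives
\[
    \eta^3L(t)^{3(1-\alpha)/2}=\frac{\eta^2}tL(t)^{1-\alpha/2}.
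\]
For $\alpha<2$, each step therefore contributes at most $C\eta^2L(t)^{1-\alpha/2}/t$. As $L(t)^{1-\alpha/2}$ is a multiple of a positive power of $t$, the total is at most $C\eta L(T)^{1-\alpha/2}=C\rho$. For $\alpha=2$ we have $L(t)/\sqrt t=(t/T_*)^{1/6}$, so $N\le C\ell$. Each step contributes at most $C\eta^2\ell/t$, and the total is at most $C\eta\ell^2=C\rho\ell^2$.
\end{proof}

\subsection{Matching Lower Bound}\label{sec:lower}

For the lower bound, the third moments of the gradient noise must not cancel. We add the following assumption.
\begin{enumerate}[label=(A\arabic*)]
    \setcounter{enumi}{2}
    \item We have $\E\xi^3\ne0$ and $\lambda_j\ge M^{-1}j^{-\alpha}$ for all $j$. There are $c_0>0$ and integers $b\ge2$, $\bar K\ge1$ such that the bands $I_K=\{j:K\le j<bK\}$ satisfy
    \begin{equation}\label{eq:triple}
        \sum_{i,j,l\in I_K}\Big(\int f_if_jf_l\,d\mu\Big)^2\ge c_0K^2\qquad\text{for all integers }K\ge\bar K.
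    \end{equation}
\end{enumerate}
Appendix~\ref{app:triple} verifies \eqref{eq:triple} for the trigonometric system in any dimension.

Let $\phi_n^-$ denote SGD with $\xi$ replaced by $-\xi$. This problem has the same $\calF$ and the same $Q$ as the original one. We first construct a test functional on a single band.

\begin{proposition}\label{prop:band}
Assume \textnormal{(A1)--(A3)}. There is a constant $K_*$ with the following property. Let $\eta\le\eta_0$ and $T=n\eta$, let $K$ be an integer with $K_*\le K\le2T$, and put $\tau=\min\{T,K^\alpha\}$. Then there is $g_K\in\calG$, depending only on the coordinates in $I_K$, such that
\[
    \|Dg_K\|_\infty\le\eta\tau K^{1/2-\alpha},\qquad\|D^2g_K\|_\infty+\|D^3g_K\|_\infty\le C,
\]
and
\begin{equation}\label{eq:gap}
    \E g_K(\phi_n)-\E g_K(\tilde\varphi_n)\ge c\,\eta^2\tau K^{3(1-\alpha)/2}.
\end{equation}
Inequality \eqref{eq:gap} also holds with $\phi_n^-$ in place of $\tilde\varphi_n$.
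\end{proposition}

\begin{proof}
Let $X$ be one of $\phi$, $\tilde\varphi$, $\phi^-$, and let $\mathfrak m$ be $\E\xi^3$, $0$, $-\E\xi^3$ respectively. Take $K_*\ge\max\{2,\bar K\}$. Put
\[
    \varsigma^2=\eta\tau K^{-\alpha}\le1,\qquad\delta=\sqrt{\eta K/\tau}\le\sqrt{2\eta},\qquad\psi_z=K^{-1/2}\sum_{j\in I_K}f_j(z)e_j\quad(z\in\mathsf X).
\]
For a small constant $\theta\in(0,1]$ to be chosen, define
\[
    \Phi(\phi)=\int\sin\big(\theta\varsigma^{-1}\langle\psi_z,\phi-Y_0\rangle\big)\,d\mu(z).
\]
The center $Y_0=S^n\phi_0$ is the same for the three dynamics. Constants in Steps 1--3 do not depend on $\theta$.

\emph{Step 1: a scalar martingale.} Let $U_k(z)=\varsigma^{-1}\langle\psi_z,Y_k-Y_0\rangle$ and $d_k=U_{k+1}-U_k$. Introduce the symmetric kernels
\[
    h_k(z,x)=\frac\eta\varsigma\langle S^m\psi_z,a_x\rangle=\frac\eta{\varsigma\sqrt K}\sum_{j\in I_K}\sqrt{\lambda_j}(1-\eta\lambda_j)^mf_j(z)f_j(x)
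\]
and the weights $p_k=(\eta/\tau)\exp\big(-t/(Mb^\alpha K^\alpha)\big)$. The weights increase with $k$, and $\sum_kp_k\le C$ for either value of $\tau$. Since $\lambda_j\asymp K^{-\alpha}$ on $I_K$,
\begin{equation}\label{eq:h}
    |h_k(z,x)|\le C\delta,\qquad\int h_k(z,x)^2\,d\mu(x)\le Cp_k.
\end{equation}
By \eqref{eq:condmom} and \eqref{eq:mom}, uniformly in $z$,
\begin{equation}\label{eq:dk}
    \E d_k^2\le Cp_k,\qquad\E d_k^4\le C\delta^2p_k,\qquad\E U_k^2\le C.
\end{equation}

Put $\chi_k(z)=\int h_k(z,x)^3\,d\mu(x)$, so that $|\chi_k|\le C\delta p_k$. Expanding the cube shows that $\int\chi_k\,d\mu$ is a combination of the squares in \eqref{eq:triple} with positive coefficients. If $t<\tau$, then $(1-\eta\lambda_j)^m\ge e^{-2M}$ on $I_K$, and each coefficient is at least $c(\eta/(\tau K))^{3/2}$. There are at least $\tau/\eta$ such steps. Hence
\begin{equation}\label{eq:Sigma}
    \Sigma:=\sum_{k<n}\int\chi_k\,d\mu\ge c\,\frac\tau\eta\Big(\frac\eta{\tau K}\Big)^{3/2}K^2=c\,\delta.
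\end{equation}

\emph{Step 2: the terms of second and third order.} Let $q_k(z)=\E\sin(\theta U_k(z))$. Taylor's formula and \eqref{eq:dk} give
\begin{equation}\label{eq:qrec}
    q_{k+1}=q_k-\frac{\theta^2}2\E[\sin(\theta U_k)d_k^2]-\frac{\theta^3}6\E[\cos(\theta U_k)d_k^3]+O(\delta^2p_k).
\end{equation}
We have $\E[\sin(\theta U_k)d_k^2]=q_k\E d_k^2+\Gamma_k$, where
\[
    \Gamma_k(z)=\E\int\sin(\theta U_k(z))\,h_k(z,x)h_k(z,y)\,\zeta_{k,k}(x,y)\,d\nu_-(x,y).
\]
Apply Corollary~\ref{cor:cov} to
\[
    \Psi_j(x,y)=\int\operatorname{sgn}(\Gamma_k(z))\sin(\theta U_j(z))\,h_k(z,x)h_k(z,y)\,d\mu(z).
\]
If $(k-j)\eta\le s$, then $\E(U_k-U_j)^2\le Cs/\tau$. Minkowski's inequality and \eqref{eq:h} then give $\tn{\Psi_k-\Psi_j}\le Cp_k\min\{1,\sqrt{s/\tau}\}$. Using $\kappa(s)\le s^{\frac1{2\alpha}-\frac12}$ and $\tau^{1/\alpha}\le K$, we obtain
\begin{equation}\label{eq:Gamma}
\begin{aligned}
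    \int|\Gamma_k|\,d\mu&\le Cp_k\sum_s\min\{1,\sqrt{s/\tau}\}\,\beta(s)\\
    &\le Cp_k\big(\eta\,\tau^{\frac1{2\alpha}-\frac12}+\sqrt{\eta/\tau}\big)\le C\delta p_k\big(\sqrt\eta+K^{-1/2}\big).
\end{aligned}
\end{equation}

Next put $\varrho_k=\sqrt\eta+\sqrt{\kappa(k\eta)}\le2$. For the two SGD dynamics, \eqref{eq:sgdnoise} gives $d_k=\pm\xi_kh_k(z,x_k)-d_k'$, where $d_k'$ is $r_k(x_k)h_k(z,x_k)$ minus its conditional mean. By \eqref{eq:mom} and \eqref{eq:h},
\[
    \|\xi_kh_k(z,x_k)\|_{L^3}\le C(\delta p_k)^{1/3},\qquad\|d_k'\|_{L^3}\le C\varrho_k(\delta p_k)^{1/3}.
\]
H\"older's inequality yields $\E|\E_kd_k^3-\mathfrak m\chi_k|\le C\varrho_k\delta p_k$. For the discretized SME the left side is zero. Since $\E\cos(\theta U_k)=1+O(\theta^2)$, in all three cases
\begin{equation}\label{eq:third}
    \E[\cos(\theta U_k)d_k^3]=\mathfrak m\chi_k+O\big((\theta^2+\varrho_k)\delta p_k\big).
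\end{equation}

\emph{Step 3: summation.} Inserting \eqref{eq:Gamma} and \eqref{eq:third} into \eqref{eq:qrec}, and using $\delta\le\sqrt{2\eta}$, we get
\[
    q_{k+1}=\Big(1-\frac{\theta^2}2\E d_k^2\Big)q_k-\frac{\theta^3}6\mathfrak m\chi_k+\mathrm{err}_k,\qquad
    \int|\mathrm{err}_k|\,d\mu\le C\delta p_k\big(\theta^5+\varrho_k+K^{-1/2}\big).
\]
For small $\theta$, every product of distinct factors $1-\frac{\theta^2}2\E d_k^2$ lies in $[1-C\theta^2,1]\subset[0,1]$. Since $p_k$ increases and $\varrho_k$ decreases, Chebyshev's sum inequality gives
\[
    \sum_{k<n}p_k\varrho_k\le\frac Cn\sum_{k<n}\varrho_k\le C\big(\sqrt\eta+\sqrt{\kappa(T)}\big).
\]
Solving the recursion from $q_0=0$ and integrating in $z$, we arrive at
\begin{equation}\label{eq:expansion}
    \Big|\E\Phi(X_n)+\frac{\theta^3}6\mathfrak m\,\Sigma\Big|\le C\delta\big(\theta^5+\sqrt\eta+\sqrt{\kappa(T)}+K^{-1/2}\big).
\end{equation}

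\emph{Step 4: normalization.} First choose $\theta$ small, and then $\eta_0$ small and $K_*$ large. Since $T\ge K_*/2$, \eqref{eq:Sigma} allows us to make the right side of \eqref{eq:expansion} at most $\theta^3|\E\xi^3|\Sigma/24$. Set
\[
    g_K=-\operatorname{sgn}(\E\xi^3)\,K\varsigma^3\,\Phi.
\]
Both differences of expectations are then at least $cK\varsigma^3\delta=c\,\eta^2\tau K^{3(1-\alpha)/2}$. Finally, $\|\psi_z\|\le C$ and $\int\langle\psi_z,v\rangle^2\,d\mu(z)\le\|v\|^2/K$. By the Cauchy--Schwarz inequality,
\[
    \|Dg_K\|_\infty\le\sqrt K\varsigma^2=\eta\tau K^{1/2-\alpha},\qquad\|D^2g_K\|_\infty\le\varsigma,\qquad\|D^3g_K\|_\infty\le C.\qedhere
\]
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Assume \textnormal{(A1)--(A3)}. There is a constant $T_0$ such that, for $\eta\le\eta_0$ and $T=n\eta\ge T_0$,
\begin{equation}\label{eq:lower1}
    \calE_n(\eta)\ge c\min\{1,\rho(\eta,T)\}.
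\end{equation}
If $\alpha\le2$ and $T\ge T_*$, then also
\begin{equation}\label{eq:lower2}
    \calE_n(\eta)\ge c\,\eta\sqrt\ell.
\end{equation}
Both bounds remain true if $\tilde\varphi_n$ is replaced by $\phi_n^-$ in the definition of $\calE_n$.
\end{theorem}

\begin{proof}
The bands $I_K$ with $K=b^i$ are disjoint. For a finite sum of functionals on disjoint bands, the gradients are orthogonal. The second and third derivatives of the sum are bounded by the largest of the individual bounds, by the Cauchy--Schwarz inequality. If $K_*\le K\le T^{1/\alpha}$, then $\tau=K^\alpha$. In that case $\|Dg_K\|_\infty\le\eta\sqrt K$, and the right side of \eqref{eq:gap} is $c\eta^2K^{(3-\alpha)/2}$.

\emph{Bands up to $\hat T^{1/\alpha}$.} Take $T_0=(bK_*)^\alpha$, and $\eta_0$ so small that $T_*\ge T_0$. Let $g$ be the sum of the $g_K$ over the powers $K$ of $b$ in $[K_*,\hat T^{1/\alpha}]$. There is at least one such power. All of them satisfy $K\le\eta^{-2}$, so $\|g\|_\calG\le C$. Hence
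\[
    \calE_n(\eta)\ge c\eta^2\sum_KK^{(3-\alpha)/2}\ge c\rho(\eta,\hat T).
\]
This proves \eqref{eq:lower1} unless $\alpha<2$ and $T>T_*$.

\emph{The case $\alpha<2$ and $T>T_*$.} Put $\bar L=\min\{L(T),\eta^{-2/(2-\alpha)}\}$ and $K=\lceil\bar L\rceil$. Then $\bar L\ge\eta^{-2}\ge K_*$, and $\eta\bar L^{1-\alpha/2}=\min\{1,\rho\}$ by \eqref{eq:rholate}. Moreover,
\[
    T\ge\eta^{-1}\bar L^{\alpha-1/2}\ge\bar L^{(1+\alpha)/2}\ge K/2,\qquad K^\alpha\ge\eta^{-1}\bar L^{\alpha-1/2}.
\]
Thus Proposition~\ref{prop:band} applies and $\eta\tau K^{1/2-\alpha}\ge c$. It follows that $\|g_K\|_\calG\le C\eta\tau K^{1/2-\alpha}$. Dividing \eqref{eq:gap} by this quantity gives $\calE_n(\eta)\ge c\eta K^{1-\alpha/2}\ge c\min\{1,\rho\}$.

\emph{Proof of \eqref{eq:lower2}.} The interval $[\eta^{-2}/b,T^{1/\alpha}]$ contains $J\ge c\ell$ powers $K$ of $b$, all at least $K_*$. The functional $g=J^{-1/2}\sum_Kg_K/(\eta\sqrt K)$ has $\|g\|_\calG\le C$. Therefore
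\[
    \calE_n(\eta)\ge cJ^{-1/2}\sum_K\eta K^{1-\alpha/2}\ge c\eta\sqrt J.
\]
The same functionals prove the statement about $\phi_n^-$.
\end{proof}

\subsection{Uniform-in-Time Order and Other Models}\label{sec:conseq}

\begin{corollary}\label{cor:uniform}
Assume \textnormal{(A1)--(A3)} and let $\eta\le\eta_0$.
\begin{enumerate}[label=(\roman*)]
    \item The estimates \eqref{eq:main} hold.
    \item If $\alpha\le3$ and $\eta\,n(\eta)\to\infty$ as $\eta\to0$, then $\calE_{n(\eta)}(\eta)/\eta^2\to\infty$.
    \item If $\alpha<2$, then $\max_{k\le n(\eta)}\calE_k(\eta)\to0$ as $\eta\to0$ if and only if $n(\eta)=o(\eta^{-3/(2-\alpha)})$.
    \item If $\alpha\le2$, then for each $\eta$ there is a single $g\in\calG$ with $\sup_n|\E g(\phi_n)-\E g(\tilde\varphi_n)|=\infty$. If $2<\alpha\le3$, there is $g\in\calG$, independent of $\eta$, for which this supremum is neither $O(\eta^2)$ nor $O(\eta^q)$ for any $q>\alpha-1$.
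\end{enumerate}
\end{corollary}

\begin{proof}
For (i), let $T\to\infty$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}. Part (ii) follows from \eqref{eq:lower1} and \eqref{eq:rho}. For (iii), use both theorems, noting that $\rho\le\eta^{\alpha-1}$ when $T\le T_*$ and that
\[
    \rho(\eta,n\eta)=\big(n\,\eta^{3/(2-\alpha)}\big)^{\frac{2-\alpha}{2\alpha-1}}\qquad\text{when }n\eta\ge T_*.
\]
For (iv), $\calG$ modulo constants is a Banach space, and $g\mapsto\E g(\phi_n)-\E g(\tilde\varphi_n)$ is a bounded linear functional of norm $\calE_n(\eta)$. If $\alpha\le2$, apply the uniform boundedness principle at fixed $\eta$. Otherwise, apply it to the functionals with $\eta=2^{-i}$, divided by $\eta^2$ if $\alpha=3$ and by $\eta^{\alpha-1}/\log(1/\eta)$ if $\alpha<3$.
\end{proof}

The loss of accuracy cannot be repaired by another use of the same two moments.

\begin{corollary}\label{cor:models}
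Assume \textnormal{(A1)--(A3)}, $\eta\le\eta_0$ and $n\eta\ge T_0$. Let $\hat\varphi_n$ be any integrable $H$-valued random variable whose law is determined by $(\calF,Q,\phi_0,\eta,n)$. Then, for at least one of the noises $\xi$ and $-\xi$, the weak error between SGD and $\hat\varphi_n$ over $\|g\|_\calG\le1$ satisfies the lower bounds of Theorem~\ref{thm:lower} with $c/2$ in place of $c$.
\end{corollary}

\begin{proof}
The law of $\hat\varphi_n$ is the same for both noises. Apply the triangle inequality to $\phi_n$, $\hat\varphi_n$ and $\phi_n^-$.
\end{proof}

This covers the continuous-time SME, as well as equations with drift corrections computed from $\calF$ and $Q$, such as the second-order SME of \cite{LTE}.

\section{Examples}\label{sec:examples}

In each example the measurement noise satisfies (A2).

\subsection{Example 1: Gaussian Sensing}

The spectral form of the sensing operator in \cite[Section 5.2]{CLNY} uses the sine basis of $L^2([0,1]^2)$ for both $e_j$ and $f_j$. The Hessian has eigenvalues $\exp(-\varepsilon^2\pi^2|k|^2)$, $k\in\mathbb N^2$. After ordering them, (A1) holds for every $\alpha$. Theorem~\ref{thm:upper} gives $\sup_n\calE_n(\eta)\le C\eta^2$, with $C$ and $\eta_0$ depending on the resolution $\varepsilon$. For this problem the factor $e^{CT}$ can be dropped entirely.

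\subsection{Example 2: Deconvolution and an Inverse Source Problem}

Let $H=L^2(\mathbb T^d)$ and let $\mu$ be the uniform measure on $\mathbb T^d$. Let $\langle a_x,\phi\rangle=(\mathcal K*\phi)(x)$, where $\mathcal K$ is real and $|\hat{\mathcal K}(k)|\asymp(1+|k|)^{-q}$ with $q>d/2$. We may take for $(f_j)$ the real trigonometric system, ordered by increasing $|k|_\infty$. The $e_j$ are the same functions with shifted phases, and $\lambda_j\asymp j^{-\alpha}$ with $\alpha=2q/d$. By Appendix~\ref{app:triple}, (A1)--(A3) hold whenever $\E\xi^3\ne0$. One admissible noise takes the values $-1/2$ and $2$ with probabilities $0.8$ and $0.2$; this is the law used in \cite[Section 5.1]{CLNY}. The two thresholds are $q=3d/2$ and $q=d$.

For instance, recovering the source $\phi$ in $(1-\Delta)u=\phi$ from noisy point values of $u$ corresponds to $\alpha=4/d$. With skewed noise, the three physical dimensions behave differently.
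\begin{itemize}
    \item For $d=1$, the weak error is $O(\eta^2)$ for all time.
    \item For $d=2$, it is unbounded in time. After time $\eta^{-4}$ it lies between $c\eta\sqrt\ell$ and $C\eta\ell^2$.
    \item For $d=3$, it reaches order one at $n\asymp\eta^{-9/2}$.
\end{itemize}

\subsection{Example 3: Early Stopping}

Assume (A1)--(A3) with $\alpha<3$, and suppose that $\phi_0-\bar\phi$ lies in the range of $A^p$ for some $p>0$. At time $T=n\eta\ge1$ the squared bias is $O(T^{-2p})$, and the variance is $\sum_k\E\|w_k\|^2=O(\eta T^{1/\alpha})$. The usual a priori rule balances these bounds at $T\asymp\eta^{-\alpha/(1+2\alpha p)}$, and with this rule $\phi_n\to\bar\phi$ in mean square as $\eta\to0$. This time is smaller than $T_*$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
    \calE_n(\eta)\asymp\eta^{\,2-\frac{3-\alpha}{2(1+2\alpha p)}}.
\]
The order is therefore already below two at the time when the reconstruction is returned.

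\section{Conclusion}

For periodic deconvolution with skewed measurement noise, and more generally under (A1)--(A3), the eigenvalue decay decides how far the second-order estimate of \cite{CLNY} extends in time. It holds for all time exactly when $\alpha>3$. Some uniform-in-time approximation holds exactly when $\alpha>2$. For $\alpha<2$ the approximation lasts for $o(\eta^{-3/(2-\alpha)})$ iterations and no longer. The obstruction is the third moment of the noise, accumulated over many resolved components, and a model that knows only the objective and the covariance cannot detect it.

Three questions are left open. At $\alpha=2$, our bounds after time $\eta^{-4}$ differ by the factor $\ell^{3/2}$. When $\E\xi^3=0$, the upper bounds still hold, but we do not know the sharp rates. Finally, the proofs use a linear forward operator and fresh measurements, so nonlinear problems and repeated passes over a fixed data set are not covered.

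\appendix

\section{Proof of Lemma~\ref{lem:memory}}\label{app:memory}

Put $l=k-j$ and $s=l\eta$. By orthogonality of martingale increments,
\[
    \E_j[r_k(x)r_k(y)]=\E_jr_k(x)\,\E_jr_k(y)+\eta^2\sum_{m=0}^{l-1}\big\langle\E_jQ(X_{k-1-m})S^ma_x,S^ma_y\big\rangle.
\]
We subtract expectations and estimate the two terms.

For the first term, write $\E_jr_k(x)=\E r_k(x)+D(x)$, where $D(x)=\langle S^la_x,X_j-\E X_j\rangle$. Lemma~\ref{lem:res} gives $\sup_x\|D(x)\|_{L^4}\le C\sqrt{\eta\kappa(s)}$, and \eqref{eq:mean} gives $\|\E r_k\|_{L^2(\mu)}\le C(1+s)^{-1/2}$. The centered product therefore has $\tn{\cdot}$-norm at most
\[
    C\eta\kappa(s)+C\sqrt{\eta\kappa(s)/(1+s)}=C\beta(s).
\]

For the second term, \eqref{eq:Q} shows that the centered $m$-th summand is
\[
    \int\langle S^ma_x,a_{x'}\rangle\langle S^ma_y,a_{y'}\rangle\,\zeta_{j,k-1-m}(x',y')\,d\nu_-(x',y').
\]
The kernel is symmetric under $(x,y)\leftrightarrow(x',y')$. By \eqref{eq:kernel} and the Cauchy--Schwarz inequality, the integral of its absolute value against $\nu_+(dx',dy')$ is at most $C\omega(m\eta)$, uniformly in $(x,y)$. By Schur's test, the integral operator has norm at most $C\omega(m\eta)$ on $L^2(\nu_+)$. Thus
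\begin{equation}\label{eq:volterra}
    \tn{\zeta_{j,j+l}}\le C_1\beta(l\eta)+C_1\eta^2\sum_{m=0}^{l-1}\omega(m\eta)\,\tn{\zeta_{j,j+l-1-m}}.
\end{equation}

For $0<q<1$ we have
\[
    \eta\sum_{m=0}^{l-1}\omega(m\eta)\big(1+(l-1-m)\eta\big)^{-q}\le C_q(1+l\eta)^{-q}.
\]
Indeed, for $m\le l/2$ we use the integrability of $\omega$, and for $m>l/2$ we use $\omega(m\eta)\le C/(1+l\eta)$. The function $\beta$ is a positive combination of two such powers, with $q=1-1/\alpha$ and $q=1-1/(2\alpha)$. Hence
\[
    \eta\sum_{m=0}^{l-1}\omega(m\eta)\,\beta((l-1-m)\eta)\le C_2\,\beta(l\eta).
\]
If $2C_1C_2\eta\le1$, induction on $l$ in \eqref{eq:volterra} gives $\tn{\zeta_{j,j+l}}\le2C_1\beta(l\eta)$. \qed

\section{Triple products of the trigonometric system}\label{app:triple}

Order the real trigonometric system on $\mathbb T^d$ by increasing $|k|_\infty$, so that the frequencies with $|k|_\infty\le N$ occupy the first $(2N+1)^d$ indices. Given $K\ge1$, let $N=\lceil K^{1/d}\rceil$ and $\mathcal S=\{k\in\mathbb Z^d:N\le|k|_\infty\le4N\}$. The corresponding index set $\mathcal J$ lies in $\big((2N-1)^d,(8N+1)^d\big]$, and hence in $I_K$ for $b=19^d$. Since $\sum_{j\in\mathcal J}f_j(x)f_j(y)=\sum_{k\in\mathcal S}e^{2\pi\mathrm ik\cdot(x-y)}$,
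\[
    \sum_{i,j,l\in\mathcal J}\Big(\int f_if_jf_l\,d\mu\Big)^2
    =\iint\Big(\sum_{k\in\mathcal S}e^{2\pi\mathrm ik\cdot(x-y)}\Big)^3dx\,dy
    =\#\{(k,k',k'')\in\mathcal S^3:k+k'+k''=0\}.
\]
Every pair $k,k'\in[N,2N]^d\cap\mathbb Z^d$ gives such a triple. The count is thus at least $N^{2d}\ge K^2$, which proves \eqref{eq:triple} with $c_0=1$ and $\bar K=1$.

\begin{thebibliography}{99}

\bibitem{BBG} R.~Berthier, F.~Bach and P.~Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. \emph{Advances in Neural Information Processing Systems} 33, 2020.

\bibitem{Bol} E.~Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 1982.

\bibitem{Bon} T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 2020.

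\bibitem{CLNY} S.~Cerrai, Q.~Li, A.~Nair and J.~Yoon. Stochastic modified equations for stochastic gradient descent in infinite-dimensional Hilbert spaces. arXiv:2604.10860, 2026.

\bibitem{CP} E.~Collins-Woodfin and E.~Paquette. High-dimensional limit of one-pass SGD on least squares. arXiv:2304.06847, 2023.

\bibitem{DB} A.~Dieuleveut and F.~Bach. Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.} 44, 2016.

\bibitem{EHN} H.~W.~Engl, M.~Hanke and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{FGLLL} Y.~Feng, T.~Gao, L.~Li, J.-G.~Liu and Y.~Lu. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. \emph{Commun. Math. Sci.} 18, 2020.

\bibitem{HH} P.~Hall and C.~C.~Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{JL} B.~Jin and X.~Lu. On the regularizing property of stochastic gradient descent. \emph{Inverse Problems} 35, 2019.

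\bibitem{LW} L.~Li and Y.~Wang. On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922, 2022.

\bibitem{LTE} Q.~Li, C.~Tai and W.~E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem{LiWu} X.~Li and W.~B.~Wu. Moment-accurate Gaussian mixtures for constant-step stochastic approximation. arXiv:2610.05595, 2026.

\bibitem{PR} V.~Paulauskas and A.~Ra\v{c}kauskas. \emph{Approximation Theory in the Central Limit Theorem: Exact Results in Banach Spaces}. Kluwer, 1989.

\bibitem{PU} M.~Peligrad and S.~Utev. A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.} 33, 2005.

\bibitem{SP} A.~Schertzer and L.~Pillaud-Vivien. Stochastic differential equations models for least-squares stochastic gradient descent. arXiv:2407.02322, 2024.

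\bibitem{Seo} J.~Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144, 2026.

\bibitem{SDKS} M.~Sheshukova, A.~Durmus, M.~Khusainov and S.~Samsonov. On the rate of Gaussian approximation for online linear regression problems. arXiv:2509.14039, 2025.

\bibitem{WWN} Z.~Wang, Y.~Wang, I.~Narang, F.~Wang, Y.~Wang and S.~T.~Maguluri. Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960, 2026.

\bibitem{Zhai} A.~Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 2018.

\end{thebibliography}

\end{document}
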